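# PHANTOM LAGS AND SHARP GROWTH CONDITIONS FOR t-STATISTICS IN HIGH-ORDER GAUSSIAN AUTOREGRESSIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study least squares for a stationary Gaussian autoregression with $n$ equations and $M\to\infty$ lags, where $M$ is at most a small constant times $n$. The spectral density is bounded above and below. The coefficients are otherwise arbitrary, so they may be dense or lie at long lags. A second-order expansion shows that the fit can create "phantom" coefficients of order $(M/n)^2$ at lags absent from the model. Three sharp conditions follow, each for validity uniformly over this class. The studentized errors are asymptotically standard normal if and only if $M=o(n^{1/2})$. The t-statistics of zero coefficients are so if and only if $M=o(n^{3/4})$. Selection after ordering by t-statistics can be consistent for every fixed signal size if and only if $M=o(n)$. More precisely, the signal size that guarantees a correct ordering has exact order $(n^{-1}\log M)^{1/2}+(M/n)^2$. A jackknife correction gives simultaneous confidence intervals and rate-optimal selection whenever $M\le n^{1-\eta}$ for a fixed $\eta>0$.

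*Key words and phrases:* Bias, increasing dimension, jackknife, random Toeplitz matrix, subset autoregression.

## 1. Introduction

Suppose that $y_{1-M},\ldots,y_n$ are observed from the autoregression

$$y_t=\beta_1y_{t-1}+\cdots+\beta_My_{t-M}+\epsilon_t,\qquad t=1,\ldots,n, \tag{1}$$

where $M=M_n$ grows with $n$, and let

$$\Gamma=\{j:\beta_j\ne0\}$$

be the set of true lags. A cheap way to look for $\Gamma$ is to fit (1) by least squares, rank the lags by their t-statistics, and compare only the resulting nested models. This is the directed search of Daniel and Wood (1980). We ask how large $M$ may be before these t-statistics become misleading.

For regression with independent rows, Zheng and Loh (1997) proved that the directed search is consistent under moment assumptions when $M^{1+\eta}/n\to0$. For Gaussian autoregressions they kept the lags in their natural order, fixed the true model, and assumed $M^2/n\to0$. They suggested that this rate might be relaxed. They also observed that, the true order being unknown, $M$ may have to be a fraction of $n$.

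That reason for taking $M$ large calls for a theory in which the true lags can be long too. An annual effect in ten years of daily data, for instance, occurs at a lag near $n/10$. The classical theory excludes this situation. Berk (1974) and Lewis and Reinsel (1985) treat a fixed process with $M^3/n\to0$. Jirak (2012) obtains simultaneous bands for Yule–Walker estimates with $M=O(n^\delta)$, $\delta<1/2$. He allows non-Gaussian errors and models that change with $n$, but requires uniformly decaying moving average coefficients. Penalized estimators tolerate higher dimension at the price of a sparsity assumption (Basu and Michailidis (2015)).

The obstacle turns out to be bias. For fixed order, Shaman and Stine (1988) found the $n^{-1}$ term of the least squares bias, and White (1961) gave higher terms for AR(1). Mikusheva and Sølvsten (2025) showed, in a different model with short-lived feedback from errors to regressors, that many weakly exogenous regressors can make least squares inconsistent. A further difficulty arises when $M$ is proportional to $n$. The smallest eigenvalue of the sample covariance matrix of the lags then tends to zero, however small the ratio (Onatski and Kargin (2025)). The usual expansion of its inverse in operator norm is therefore unavailable.

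In Section 2 we obtain an expansion that is uniform over Gaussian autoregressions with spectral density bounded above and below, and valid for $M\le n/4$. Its first-order bias only shrinks each coefficient. Its second-order bias moves signal to other lags. For $M$ below a small multiple of $n$, this yields the sharp rates $n^{1/2}$ for intervals and $n^{3/4}$ for tests. Section 3 finds, in the same range, the signal size that the directed search needs. Section 4 shows that a jackknife removes the bias when $M\le n^{1-\eta}$. Proofs are in the Appendix.

## 2. The Least Squares Fit

Write $\mathbf x_t=(y_{t-1},\ldots,y_{t-M})'$ and $\mathbf X=(\mathbf x_1,\ldots,\mathbf x_n)'$. Put $\Sigma=E(\mathbf x_t\mathbf x_t')$ and $\hat\Sigma=n^{-1}\mathbf X'\mathbf X$. Let $\hat\beta$ be the least squares estimator and $\hat\sigma^2$ its residual sum of squares divided by $n-M$. The standard errors and t-statistics are

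$$s_j=\hat\sigma\{(\hat\Sigma^{-1})_{jj}/n\}^{1/2},\qquad T_j=\hat\beta_j/s_j .$$

We write $\rho=M/n$ and $\phi(z)=1-\sum_{j=1}^M\beta_jz^j$, and assume throughout:

(A1) The $\epsilon_t$ are i.i.d. $N(0,\sigma^2)$, and $\{y_t\}$ is the stationary solution of (1).

(A2) $K^{-1}\le|\phi(z)|\le K$ for $|z|\le1$, where $K>1$ is fixed.

(A3) $M\to\infty$ and $M\le n/4$.

The polynomial $\phi$ may change with $n$. Condition (A2) says that the process is causal and that its spectral density is bounded above and below. It requires neither sparsity nor bounded $\sum|\beta_j|$.

All limits are uniform over the models allowed in the statement concerned. "With high probability" (w.h.p.) means with probability tending to one in this sense. Positive constants $c,C$ depend only on $K$ and on fixed integers such as $p,q,Q$ below, and may change from line to line.

### 2.1. A uniform expansion

Let $D=z\,d/dz$ and $\psi=-D\phi/\phi$, and let $L$ be the lag operator. Define

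$$\xi=n^{-1}\Sigma^{-1}\mathbf X'\epsilon,\qquad \gamma=\Sigma^{-1}E\{\mathbf x_t\,\psi(L)^2\epsilon_t\}.$$

Thus $\xi$ is the classical linear approximation to $\hat\beta-\beta$, and $\gamma$ is the population coefficient in the regression of $\psi(L)^2\epsilon_t$ on $\mathbf x_t$.

**Theorem 1.** *Under* (A1)–(A3),

$$\hat\beta_j=\Big(1-\frac jn+\frac{3j^2}{2n^2}\Big)\beta_j+\frac{\gamma_j}{n^2}+\xi_j+r_j,\qquad 1\le j\le M, \tag{2}$$

*where $|\gamma_j|\le K^5M^2$ and, w.h.p.,*

$$\max_j|r_j|\le C\{\rho^3+M^{1/2}n^{-1}\log^6n\}.$$

*Moreover, if $Z\sim N(0,\sigma^2\Sigma^{-1})$ and $\mathcal R$ ranges over the rectangles in $\mathbb R^M$, then*

$$\sup_{\mathcal R}|P(n^{1/2}\xi\in\mathcal R)-P(Z\in\mathcal R)|\to0. \tag{3}$$

**Remark.**

1. The term $-j\beta_j/n$ occurs in the fixed-order formula of Shaman and Stine (1988). It vanishes when $\beta_j=0$, but $\gamma_j$ need not.

2. Consider the seasonal model
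$$y_t=\alpha y_{t-k}+\epsilon_t,\qquad 2k\le M<3k. \tag{4}$$
Here $\psi(L)^2\epsilon_t=k^2\alpha^2\sum_{i\ge0}\alpha^iy_{t-(2+i)k}$. The process consists of $k$ independent reversible AR(1) series, so $E(y_{t-(2+i)k}\mid\mathbf x_t)=\alpha^iy_{t-2k}$. Hence
$$\gamma_{2k}=\frac{k^2\alpha^2}{1-\alpha^2},\qquad\gamma_j=0\quad(j\ne2k). \tag{5}$$
We call $2k$ a *phantom lag*. It appears although the fitted model is correctly specified.

### 2.2. Intervals and tests

For the converse statements, the remainder in (2) must be smaller than the phantom term. We therefore add the following condition.

(B1) $M\le c_0n$, where $c_0>0$ is a sufficiently small constant depending only on $K$.

**Theorem 2.** *Assume* (A1)–(A3) *and* (B1).

1. *The ratios $(\hat\beta_j-\beta_j)/s_j$ converge in law to $N(0,1)$, uniformly in $\phi$ and $j$, if and only if $M^2/n\to0$.*
2. *The statistics $T_j$ converge in law to $N(0,1)$, uniformly in $\phi$ and $j\notin\Gamma$, if and only if $M^4/n^3\to0$.*

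At the second boundary the error is explicit. If $\alpha$ is fixed and $k^2/n^{3/2}\to a$ in (4), then $T_{2k}$ converges in law to $N\{a\alpha^2/(1-\alpha^2),1\}$. This follows from (2), (5) and (14) below, since $\sigma^2(\Sigma^{-1})_{2k,2k}=1$.

## 3. Lag Selection

With a linear penalty, the procedure of Zheng and Loh (1995, 1997) is as follows.

Step 1. Rank the lags from the largest $|T_j|$ to the smallest. Let $\mathrm{RSS}^*(k)$ be the residual sum of squares on the first $k$ of them.

Step 2. Let $\hat\Gamma$ consist of the first $\hat k$ lags, where $\hat k$ minimizes $\mathrm{RSS}^*(k)+k\lambda_n\hat\sigma^2$ over $0\le k\le M$.

The true model is among the candidates when

$$\min_{j\in\Gamma}|T_j|>\max_{j\notin\Gamma}|T_j|. \tag{6}$$

If the reverse strict inequality holds, no rule for choosing $\hat k$ can recover $\Gamma$. Put $\beta_{\min}=\min_{j\in\Gamma}|\beta_j|$ and

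$$\delta_n=(n^{-1}\log M)^{1/2}+(M/n)^2.$$

**Theorem 3.** *Assume* (A1)–(A3) *and* (B1). *There are constants $c_1,C_1>0$, depending only on $K$, with the following properties.*

1. *Over the models with $\beta_{\min}\ge C_1\delta_n$, inequality* (6) *holds w.h.p.*
2. *There is a sequence of models with $|\Gamma|=2$ and $\beta_{\min}=c_1\delta_n$ for which the reverse strict inequality holds w.h.p.*

**Corollary 1.** *Assume* (A1)–(A3) *and* (B1). *If $M/n\to0$, choose $\lambda_n$ with $\lambda_n/M\to\infty$ and $\lambda_n/n\to0$. Then, for every fixed $\tau>0$, $\hat\Gamma=\Gamma$ w.h.p. over the models with $\beta_{\min}\ge\tau$. If $M/n\not\to0$, there is a $\tau>0$ for which this fails for every rule for choosing $\hat k$.*

**Remark.**

1. Once $M$ exceeds $n^{3/4}(\log n)^{1/4}$, the ordering is limited by phantom lags rather than by noise.

2. The failure in Corollary 1 is a cost of the directed search. Since $|\Gamma|\le K^2/\tau^2$, one can instead minimize $\mathrm{RSS}(\Theta)+n^{2/3}|\Theta|$ over all sets $\Theta$ of at most that size. For fixed $\sigma$ this is consistent even when $M$ is proportional to $n$. Indeed, all sample second moments, and hence all these values of $n^{-1}\mathrm{RSS}(\Theta)$, are within $O_P(n^{-1/2}\log n)$ of their population values. The population residual variance is $\sigma^2$ if $\Theta\supseteq\Gamma$, and at least $\sigma^2(1+\tau^2/K^2)$ otherwise.

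## 4. A Jackknife Correction

Splitting a series to reduce bias goes back to Quenouille (1949). Chambers (2013) studies higher-order versions for autoregressions of fixed order. Koltchinskii (2022) uses similar combinations for functionals of large covariance operators with independent data. We show that the device also works in the present setting.

Fix an integer $Q\ge1$. Discard fewer than $2^QM$ final equations, so that the number left is a multiple of $2^QM$. For $i=0,\ldots,Q$, divide the remaining equations into $2^i$ consecutive groups of equal size. Let $\bar\beta^{(i)}$ be the average of the least squares estimates from these groups, and set

$$\tilde\beta=\sum_{i=0}^Qw_i\bar\beta^{(i)},\qquad \sum_iw_i=1,\qquad\sum_iw_i2^{ir}=0\quad(1\le r\le Q). \tag{7}$$

The weights solve a Vandermonde system and depend only on $Q$.

**Theorem 4.** *Assume* (A1)–(A3) *and $M\le2^{-Q-2}n$. Then, w.h.p.,*

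$$\max_j|\tilde\beta_j-\beta_j-\xi_j|\le C\{\rho^{(Q+1)/2}+M^{1/2}n^{-1}\log^{Q+1}n\}. \tag{8}$$

*If in addition $M\le n^{1-\eta}$ for a fixed $\eta>1/(Q+1)$, then, with $Z$ as in Theorem* 1,

$$\sup_x\Big|P\Big(\max_j\frac{|\tilde\beta_j-\beta_j|}{s_j}\le x\Big)-P\Big(\max_j\frac{|Z_j|}{(\operatorname{var}Z_j)^{1/2}}\le x\Big)\Big|\to0. \tag{9}$$

*In that case the set $\{j:|\tilde\beta_j|>2s_j(\log M)^{1/2}\}$ equals $\Gamma$ w.h.p. over the models with $\beta_{\min}\ge4K(n^{-1}\log M)^{1/2}$.*

**Remark.**

1. The ordinary standard errors remain correct for $\tilde\beta$, and there is no restriction on $|\Gamma|$. By (9), Bonferroni intervals centered at $\tilde\beta_j$ have at least their nominal simultaneous coverage in the limit.

2. The selection rate cannot be improved. Under each of the $M$ models $\phi=1-\tau z^j$, the covariance matrix of the data is within $C\sigma^2\tau$ of $\sigma^2I$ in operator norm. Their Kullback–Leibler divergences are thus at most $Cn\tau^2$. Fano's inequality rules out consistent selection when $\tau\le c(n^{-1}\log M)^{1/2}$.

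3. We do not treat non-Gaussian errors, and we do not show that phantom lags persist for every ratio $M/n<1$.

## Appendix

We may take $\sigma=1$. Identify a sequence $(a_j)$ with the function $\sum a_jz^j$ of $z=e^{i\theta}$. Integrals, inner products and the norms $\|\cdot\|_p$ refer to normalized measure on the circle. Angles are measured modulo $2\pi$, and $|\cdot|$ also denotes Euclidean length. Let $S_I$ be the projection onto the frequencies in an interval $I$.

We use the inequalities of M. Riesz, Bernstein and Nikolskii (Zygmund (2002)):

$$\|S_Ia\|_p\le C_p\|a\|_p\ \ (1<p<\infty),\qquad\|Da\|_\infty\le m\|a\|_\infty,\qquad\|a\|_p\le Cm^{1/r-1/p}\|a\|_r\ \ (1\le r\le p\le\infty).$$

In the last two, $a$ is a trigonometric polynomial of degree at most $m$. Every finite vector of distinct $y_t$'s has covariance eigenvalues in $[K^{-2},K^2]$. Functions of it therefore satisfy the Gaussian Poincaré inequality $\operatorname{var}F\le K^2E|\nabla F|^2$.

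Let $\mathcal H$ be the span of $z/\phi,\ldots,z^M/\phi$, and let $\Pi$ be the orthogonal projection onto $\mathcal H$. Such spaces and their kernels are familiar in system identification (Ninness, Hjalmarsson and Gustafsson (1999)). The function $B=z^M\bar\phi/\phi$ is a Blaschke product of degree $M$. For $h\in\mathcal H$, the product $\bar Bh$ has no positive frequencies. Counting dimensions gives $\mathcal H=zH^2\ominus zBH^2$, where $H^2$ is the Hardy space. Hence

$$\Pi f=S_{[1,\infty)}f-BS_{[1,\infty)}(\bar Bf).$$

With $w=e^{i\theta'}$, the kernel of $\Pi$ and its diagonal are

$$H(\theta,\theta')=z\bar w\,\frac{1-B(z)\overline{B(w)}}{1-z\bar w},\qquad \kappa(\theta)=H(\theta,\theta)=\frac{DB}{B}=M+\psi+\bar\psi.$$

Note that $\psi\in\mathcal H$ and $\Pi\kappa=\psi$. Bernstein's inequality gives $\|\psi\|_\infty\le K^2M$ and $\|D^2\psi\|_\infty\le CM^3$. Consequently

$$|H(\theta,\theta')|\le C\omega(\theta-\theta'),\quad \omega(x)=\min(M,|x|^{-1}),\quad\|\omega\|_1\le C\log M,\quad\|\omega\|_2\le CM^{1/2}. \tag{10}$$

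Let $A$ be $\Sigma^{-1}$, extended by zero outside the frequencies $1,\ldots,M$. Since $\langle\Sigma a,b\rangle=\langle a/\phi,b/\phi\rangle$, we have

$$Af=\phi\Pi(\bar\phi f),\qquad\|Af\|_p\le C_p\|f\|_p,\qquad\gamma=\phi\Pi(\psi^2)=A(\psi^2/\bar\phi). \tag{11}$$

Finally, define

$$G=\Big(n^{-1}\sum_{t=1}^ny_{t-i}y_{t-j}\Big)_{0\le i,j\le M},\qquad\Delta=G-EG,\qquad v_q=(-A\Delta)^q\phi,$$

and let $v_{q,j}$ be the $j$th coefficient of $v_q$. Then $v_1=-\xi$.

The proofs use three lemmas, which are proved at the end. Lemmas 1 and 2 say that for each fixed $p\ge2$, w.h.p. and for all vectors $a,f,f'$,

$$\|\Delta a\|_p\le C\rho^{1/2}\|a\|_{2p},\qquad|\langle\hat\Sigma^{-1}f,f'\rangle|\le C\|f\|_4\|f'\|_4. \tag{12}$$

These bounds replace the operator norm bounds that fail when $M$ is proportional to $n$. Lemma 3 controls the means and fluctuations of the $v_q$.

### Proof of Theorem 1.

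The bound on $\gamma_j$ follows from (11). The rest takes five steps.

**1. Truncation.** We have $\beta-\hat\beta=\hat\Sigma^{-1}\Sigma v_1$ and $\hat\Sigma v_q=\Sigma v_q-\Sigma v_{q+1}$. Thus

$$\beta-\hat\beta=v_1+\cdots+v_Q+\hat\Sigma^{-1}\Sigma v_{Q+1}.$$

Here $\Sigma v_{Q+1}=-S_{[1,M]}\Delta v_Q$. Repeated use of (11) and (12), ending with $f'=z^j$, shows that w.h.p.

$$\max_j\Big|\beta_j-\hat\beta_j-\sum_{q=1}^Qv_{q,j}\Big|\le C\rho^{(Q+1)/2}. \tag{13}$$

Take $Q=5$. By Lemma 3(a), we may replace $v_2,\ldots,v_5$ by their means within the stated error. By Lemma 3(b), $Ev_{5,j}=O(\rho^3)$ and

$$Ev_{q,j}=n^{-2}\ell_q+O(\rho^3),\qquad q=3,4,$$

where $\ell_q$ is the limit of $n^2Ev_{q,j}$ as $n\to\infty$ *with $\phi$, $M$ and $j$ fixed*.

Put $d=\Pi(\bar\phi z^j)$. Then $\|d\|_2\le K$, and $\langle f,d\rangle$ is the $j$th coefficient of $\phi\Pi f$. Choose an orthonormal basis $a_1,\ldots,a_M$ of $\mathcal H$ with real coefficients, and write

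$$\Delta[a,b]=n^{-1}\sum_{t=1}^n\{a(L)\epsilon_t\}\{b(L)\epsilon_t\}-\langle a,b\rangle.$$

By (11),

$$v_{q,j}=(-1)^q\sum_{l_1,\ldots,l_{q-1}}\Delta[d,a_{l_1}]\Delta[a_{l_1},a_{l_2}]\cdots\Delta[a_{l_{q-1}},1].$$

Sums over the basis are evaluated by $\sum_la_l(\theta)\overline{a_l(\theta')}=H(\theta,\theta')$.

**2. The mean of $v_2$.** Let $d_h,\psi_h$ denote Fourier coefficients, and let $F_n$ be the Fejér kernel. The two Gaussian pairings give exactly

$$nEv_{2,j}=\sum_{h\ge1}(1-h/n)_+d_h\psi_h+\iint d(\theta)H(\theta',\theta)F_n(\theta+\theta').$$

By (10), the double integral is at most $C\int|d(\theta)|(F_n*\omega)(2\theta)\le CM^{1/2}$ in absolute value. Also $0\le(1-x)_+-(1-x)\le x^2$ for $x\ge0$. Using the bound on $D^2\psi$, we obtain

$$Ev_{2,j}=n^{-1}\langle\psi,d\rangle-n^{-2}\langle D\psi,d\rangle+O(\rho^3+M^{1/2}/n).$$

**3. Reduction of $\ell_3$ and $\ell_4$.** For fixed filters $b_i,b_i'$, put $h_i=\bar b_ib_i'$. Summing the $2^{r-1}(r-1)!$ connected Gaussian pairings gives the standard formula

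$$\lim_n n^{r-1}\operatorname{cum}(\Delta[b_1,b_1'],\ldots,\Delta[b_r,b_r'])=(r-1)!\sum_\pm\int h_1(\theta)h_2(\pm\theta)\cdots h_r(\pm\theta)$$

for $r\ge2$. The signs vary independently. Write

$$\Psi(\theta_1,\ldots,\theta_q)=\overline{d(\theta_1)}\,H(\theta_1,\theta_2)\cdots H(\theta_{q-1},\theta_q).$$

The fourth cumulant does not contribute to $\ell_4$, so

$$\ell_3=-2\sum_\pm\int\Psi(\theta,\pm\theta,\pm\theta),$$

$$\ell_4=\sum_\pm\iint\{\Psi(\theta,\pm\theta,\theta',\pm\theta')+\Psi(\theta,\theta',\pm\theta',\pm\theta)+\Psi(\theta,\theta',\pm\theta,\pm\theta')\}.$$

Every term containing a minus sign is $O(M^{3/2}\log^2M)$. In $\ell_3$, such a term is bounded by $CM\int|d(\theta)|\omega(2\theta)\le CM^{3/2}$.

In $\ell_4$, the three differences $\theta_i-\theta_{i+1}$ are integer linear forms in $(\theta,\theta')$. When a minus sign is present, they vanish together on $\mathbb R^2$ only at the origin. Two of them, say $L_1$ and $L_2$, are therefore linearly independent. The function $\theta\mapsto\int\omega(L_1)\omega(L_2)\,d\theta'$ has integral $\|\omega\|_1^2$ and supremum at most $M\|\omega\|_1$. Its $L^2$ norm is thus at most $CM^{1/2}\log^{3/2}M$. Bounding the third kernel by $CM$ and applying the Cauchy–Schwarz inequality proves the claim.

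Up to this error, $\ell_3+\ell_4=\langle U,d\rangle$, where

$$U(\theta)=-2\kappa^2+\kappa\psi+\int|H(\theta,\theta')|^2\{\kappa(\theta')+H(\theta,\theta')\}\,d\theta'.$$

**4. Evaluation of $U$.** We claim that, for $h\in\mathcal H+\mathbb C$,

$$\int|H(\theta,\theta')|^2h(\theta')\,d\theta'=\kappa(\theta)h(\theta)-Dh(\theta).$$

Let $|D|$ multiply $z^m$ by $|m|$. If $f$ is smooth and $f(\theta)=0$, the principal value of $\int f(\theta')|z-w|^{-2}d\theta'$ is $-\frac12|D|f(\theta)$, as one checks on $w^m-z^m$. Apply this to

$$f=\{2-B(z)\bar B-\overline{B(z)}B\}h.$$

The operator $|D|$ equals $D$ on $h$ and $Bh$, and equals $-D$ on $\bar Bh$. Since $DB=\kappa B$ and $D\bar B=-\kappa\bar B$, the claim follows.

Taking $h=1$ and $h=\psi$, and conjugating the second result, gives

$$\int|H(\theta,\theta')|^2\kappa(\theta')\,d\theta'=\kappa^2-D\psi-\overline{D\psi}.$$

Next take $h=H(\cdot,\theta)$. We have $h(\theta+x)=e^{i(x+u)/2}\sin(u/2)/\sin(x/2)$, where $u=\kappa x+\kappa'x^2/2+O(x^3)$. Hence $Dh(\theta)=(\kappa^2+\kappa+D\kappa)/2$. Because $D\kappa$ is purely imaginary, conjugation gives

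$$\int|H(\theta,\theta')|^2H(\theta,\theta')\,d\theta'=(\kappa^2-\kappa+D\kappa)/2.$$

Functions without positive frequencies are orthogonal to $d$. This applies to $(\kappa-\psi)^2$, $\overline{D\psi}$ and $D\bar\psi$. It follows that

$$\langle U,d\rangle=\tfrac12\langle\psi^2-D\psi,d\rangle+O(M).$$

Combining the steps,

$$\sum_{q=2}^5Ev_{q,j}=\frac{\langle\psi,d\rangle}n+\frac{\langle\psi^2-3D\psi,d\rangle}{2n^2}+O(\rho^3+M^{1/2}n^{-1}\log^2n).$$

Now $\psi^2-3D\psi=3D^2\phi/\phi-2\psi^2$. The inner products of $\psi$, $D^2\phi/\phi$ and $\psi^2$ with $d$ are $j\beta_j$, $-j^2\beta_j$ and $\gamma_j$. Substitution in (13) proves (2).

**5. Gaussian approximation.** We use the following result of Chernozhukov, Chetverikov, Kato and Koike (2022). Suppose that a centered vector $V\in\mathbb R^m$ satisfies $E\{V_jf(V)\}=\sum_kE\{\tau_{jk}\partial_kf(V)\}$ for smooth bounded $f$ with bounded derivatives. Let $Z$ be centered normal, with variances at least $c>0$. Then

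$$\sup_x|P(V\le x)-P(Z\le x)|\le C(\log m)\{E\max_{j,k}|\tau_{jk}-EZ_jZ_k|\}^{1/2},$$

where $C$ depends only on $c$.

The vector $V=n^{1/2}\xi$ has covariance $\Sigma^{-1}$, and

$$V_j=n^{-1/2}\sum_t\{\phi(L)y_t\}\{(Az^j)(L)y_t\}.$$

Thus $V_j=\zeta'R_j\zeta$, with $\zeta$ a standard normal vector and $R_j$ symmetric of trace zero. We have $\|R_j\|_{\rm HS}\le C$. By (11) and Nikolskii's inequality,

$$\|R_j\|_{\rm op}\le Cn^{-1/2}\|Az^j\|_\infty\le Cn^{-1/2}M^{1/4}\le Cn^{-1/4}.$$

Integration by parts gives $\tau_{jk}=2\zeta'R_jR_k\zeta$. This quadratic form has mean $(\Sigma^{-1})_{jk}$ and standard deviation at most $Cn^{-1/4}$. Gaussian quadratic forms have exponential tails, so the expected maximum above is $O(n^{-1/4}\log n)$. Applying the cited result to $(V,-V)$ proves (3). ∎

### Proof of Theorem 2.

By (12), w.h.p.

$$|\mathbf X(\hat\beta-\beta)|^2=n\langle\hat\Sigma^{-1}\Sigma v_1,\Sigma v_1\rangle\le CM.$$

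Hence $\hat\sigma^2=1+O_P(\rho+n^{-1/2})$. Applying (12) to $\hat\Sigma^{-1}-\Sigma^{-1}=-\hat\Sigma^{-1}(\hat\Sigma-\Sigma)\Sigma^{-1}$ bounds all its entries by $C\rho^{1/2}$. Therefore

$$\max_j|ns_j^2/(\Sigma^{-1})_{jj}-1|=O_P(\rho^{1/2}). \tag{14}$$

If $M^2/n\to0$, then (2) gives $\hat\beta_j-\beta_j=\xi_j+o_P(n^{-1/2})$. If $M^4/n^3\to0$, the same holds whenever $\beta_j=0$. Sufficiency in both parts follows from (3) and (14).

For necessity, take model (4) with $k=\lfloor M/2\rfloor$ and $\alpha=(1-K^{-1})/2$. Suppose that $M^2/n$ is bounded away from zero along a subsequence. Then $M^{1/2}n^{-1}\log^6n=o(\rho)$ there. For small $c_0$, (2) and (5) give $\hat\beta_k-\alpha\le\xi_k-c\rho$ w.h.p. Since $n^{1/2}\rho$ is bounded away from zero, (3) gives $\liminf P(\hat\beta_k<\alpha)>1/2$ along the subsequence. This excludes a standard normal limit.

If $M^4/n^3$ is bounded away from zero along a subsequence, then $M^{1/2}n^{-1}\log^6n=o(\rho^2)$ there. Hence $\hat\beta_{2k}\ge\xi_{2k}+c\rho^2$ w.h.p., and $\liminf P(T_{2k}>0)>1/2$. ∎

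### Proof of Theorem 3.

Considering $M\le n^{4/5}$ and $M>n^{4/5}$ separately shows that $M^{1/2}n^{-1}\log^6n=o(\delta_n)$. Also, w.h.p.,

$$c\le\Big(n^{-1}\sum_{t=1-M}^ny_t^2\Big)^{-1}\le(\hat\Sigma^{-1})_{jj}\le C\quad\text{for all }j,$$

the last inequality by (12). So all the ratios $s_i/s_j$ are bounded by a constant.

**1. Sufficiency.** By (3), $\max|\xi_j|\le C(n^{-1}\log M)^{1/2}$ w.h.p. The multiplier of $\beta_j$ in (2) lies in $[3/4,1]$. Hence $|\hat\beta_j|\le C\delta_n$ outside $\Gamma$, while $|\hat\beta_j|\ge\frac34\beta_{\min}-C\delta_n$ on $\Gamma$. This gives (6) for large $C_1$.

**2. Necessity.** With $k$ and $\alpha$ as in the last proof, take

$$\phi=1-\alpha z^k-\tau z,\qquad\tau=c_1\delta_n\le\alpha.$$

This satisfies (A2). The added term changes $A$ by $O(\tau)$ in operator norm, and $\psi^2/\bar\phi$ by $O(\tau M^2)$ in supremum norm. By (11), each $\gamma_j$ is therefore within $C\tau M^2$ of its value in (5).

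Since $\Sigma^{-1}\succeq K^{-2}I$, (3) and Anderson's inequality show that w.h.p.

$$\max_{j\notin\{1,k,2k\}}|\xi_j|\ge c(n^{-1}\log M)^{1/2}.$$

Both $\xi_1$ and $\xi_{2k}$ are $o_P(\delta_n)$, and $\rho^3\le c_0\delta_n$. Put $e_n=C(c_0+c_1)\delta_n$, with $C$ large. By (2), w.h.p.,

$$|\hat\beta_1|\le e_n,\qquad\hat\beta_{2k}\ge c\rho^2-e_n,\qquad\max_{j\notin\{1,k,2k\}}|\hat\beta_j|\ge c(n^{-1}\log M)^{1/2}-e_n.$$

If $c_0$ and $c_1$ are small enough, some lag outside $\Gamma=\{1,k\}$ has a larger $|T_j|$ than lag 1. ∎

### Proof of Corollary 1.

If $M/n\not\to0$, then $c_1\delta_n$ is bounded away from zero along a subsequence, and Theorem 3(2) applies.

If $M/n\to0$, then (6) holds w.h.p. and $\hat\sigma^2\to_P1$. Adding lags to $\Gamma$ lowers the residual sum of squares by at most $|\mathbf X(\hat\beta-\beta)|^2\le CM=o(\lambda_n)$. This excludes overfitting.

Next, $|\Gamma|\le K^2/\tau^2$, and the entries of $\Delta$ tend to zero by (12). So w.h.p. every $b$ supported on a proper subset of $\Gamma$ satisfies

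$$|\mathbf X(\hat\beta-b)|\ge c\tau n^{1/2}-CM^{1/2}.$$

The square of the left side is the excess residual sum of squares of $b$ over the full model. Omitting a true lag thus costs at least $c\tau^2n$ relative to $\Gamma$, and saves only $O(\lambda_n)=o(n)$ in penalty. ∎

### Proof of Theorem 4.

Let $n'$ be the number of equations retained. The number of groups is bounded. Each group size is a multiple of $M$, is at least $4M$, and is comparable to $n$. Apply (13) to every group.

For each $i$, the linear terms average to the vector $\xi'$ formed as $\xi$ is, but from the $n'$ retained equations. Each $\xi_j'-\xi_j$ is a centered Gaussian quadratic form with variance $O(M/n^2)$. Hence $\max_j|\xi_j'-\xi_j|=O_P(M^{1/2}n^{-1}\log n)$.

For $2\le q\le Q$, Lemma 3(a) bounds the fluctuations of $v_q$. By Lemma 3(c), its mean at level $i$ is

$$\sum_rc_{q,r}(2^iM/n')^r+O(e^{-c/\rho}),$$

where $1\le r\le Q$ and the coefficients do not depend on $i$. The weights in (7) annihilate the sum. This proves (8).

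If $M\le n^{1-\eta}$, the right side of (8) is $O(n^{-1/2-\varepsilon})$ for some $\varepsilon>0$. By (14), the maximum on the left of (9) then differs from $\max_jn^{1/2}|\xi_j|/(\operatorname{var}Z_j)^{1/2}$ by at most a negative power of $n$, w.h.p. The Gaussian maximum in (9) has density at most $C(\log M)^{1/2}$ (Nazarov (2003)). Thus (3) implies (9).

Finally, (9) gives $\max_j|\tilde\beta_j-\beta_j|/s_j\le1.5(\log M)^{1/2}$ w.h.p., and (14) gives $\max_jn^{1/2}s_j\le K+o_P(1)$. These two bounds prove the selection statement. ∎

**Lemma 1.** *Assume* (A1), (A2) *and $M\le n$. For each $p\ge2$ there is a random variable $\Lambda_p$, with bounded moments of every order, such that $\|\Delta a\|_p\le\Lambda_p\rho^{1/2}\|a\|_{2p}$ for all polynomials $a$ of degree at most $M$. If $M\to\infty$, then $\Lambda_p\le C$ w.h.p.*

**Proof.** Put $g=n^{-1/2}\sum_{t=1-M}^ny_tz^t$, $g_-=S_{(-\infty,0]}g$ and $g_+=S_{(n-M,\infty)}g$. Then

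$$Ga=S_{[0,M]}\{\bar gS_{[1,n]}(ga)\}=S_{[0,M]}\{|g|^2a-\bar g_-S_{(-\infty,0]}(g_-a)-\bar g_+S_{(n,\infty)}(g_+a)\}. \tag{15}$$

We may replace $|g|^2$ here by $S_{[-M,M]}|g|^2$. Let $u=S_{[-M,M]}(|g|^2-E|g|^2)$. The Riesz and Hölder inequalities give the asserted bound with

$$\rho^{1/2}\Lambda_p=C\Big\{\|u\|_{2p}+\sum_\pm(\|g_\pm\|_{4p}^2+E\|g_\pm\|_{4p}^2)\Big\}.$$

For each $\theta$, $u(\theta)$ is a centered Gaussian quadratic form and $g_\pm(\theta)$ is Gaussian. All have variance $O(\rho)$, while $g(\theta)$ has variance $O(1)$. This gives the moment bounds.

A unit change in the data changes $g$ by some $\dot g$ with $\|\dot g\|_2=n^{-1/2}$. For $s\ge2$, put $1/r=1/2+1/(2s)$. The corresponding derivatives satisfy

$$\|\dot u\|_s\le CM^{1/r-1/s}\|\bar g\dot g\|_r\le C\rho^{1/2}M^{-1/(2s)}\|g\|_{2s},\qquad\|\dot g_\pm\|_s\le C\rho^{1/2}M^{-1/s}.$$

By the Poincaré inequality, $\|u\|_s$ and $\|g_\pm\|_s$ have variance $o(\rho)$. Chebyshev's inequality completes the proof. ∎

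**Lemma 2.** *Under* (A1)–(A3), *w.h.p. $\hat\Sigma$ is invertible and $|\langle\hat\Sigma^{-1}f,f'\rangle|\le C\|f\|_4\|f'\|_4$ for all $f,f'$.*

**Proof.** We construct a random weight $W$ such that, w.h.p.,

$$\|W\|_2\le C,\qquad\int|a|^2/W\le\langle Ga,a\rangle\quad\text{whenever }\deg a\le M. \tag{16}$$

Then $\hat\Sigma$ is invertible. Taking $a=\hat\Sigma^{-1}f$ and applying the Cauchy–Schwarz inequality gives $\langle\hat\Sigma^{-1}f,f\rangle\le\int W|f|^2\le C\|f\|_4^2$, which implies the lemma.

The construction balances covering numbers against small-ball probabilities, as is done for matrices with independent entries (Rudelson and Vershynin (2009)). Here the balance is struck near each frequency.

Put $m=\lfloor n/20\rfloor$ and $N=\lceil2n/5\rceil$. Divide the circle into $n$ equal arcs $I_l$ with centers $\theta_l$, and let $\chi_l=(1+n|\theta-\theta_l|)^{-1}$. For a polynomial $b$ of degree less than $N$, define

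$$Y_ib=(b(L)y_t)_{im<t\le n},\qquad i=1,2.$$

With $\tilde y=\sum_{|t|\le n}y_tz^t$, we have $|Y_ib|\le\|b\tilde y\|_2$. Since $E\|\chi_l\tilde y\|_2^2\le C$, Gaussian concentration gives $P(\|\chi_l\tilde y\|_2>k)\le Ce^{-ck^2}$.

Let $\mathcal K_l$ be the set of complex polynomials $b$ of degree at most $M+m$ with $\|b\|_\infty\ge1$ and $|b|\le C_0\chi_l$. The absolute constant $C_0$ is fixed in step 3. Define

$$\mu_l=\inf_{b\in\mathcal K_l}|Y_1b|.$$

We also use the multipliers $\varphi_k=(h^{-1}\sum_{j=0}^{h-1}z^j)^k$, with $h=\lceil m/k\rceil$. They have degree at most $m$, equal 1 at $\theta=0$, and satisfy $|\varphi_k(\theta)|\le\min\{1,\pi k/(m|\theta|)\}^k$.

**1. A small-ball bound.** We show that, for large $n$ and integers $k$ between a large constant and $2\log n$,

$$P(\mu_l<e^{-k})\le e^{-ck^2}. \tag{17}$$

Write $\delta=e^{-k}$, and suppose that $b_0\in\mathcal K_l$ has $|Y_1b_0|<\delta$. The maximum of $|b_0|$ occurs at some $\theta^*$ within $C_0/n$ of $\theta_l$. Put $b=\varphi_k(\cdot-\theta^*)b_0$. Then $|Y_2b|<\delta$. For a fixed arc $J$ of length $Ck/n$ centered at $\theta_l$, this $b$ belongs to the deterministic class

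$$\mathcal B=\{b:\ \deg b<N,\ \ \|b\|_\infty\ge1,\ \ |b|\le C_0\chi_l,\ \ |b|\le C_0\delta\chi_l\text{ outside }J\}.$$

For $b\in\mathcal B$, set

$$\mathcal E(b)=N\int\log(1+|b|^2/\delta^2).$$

The trigonometric Remez inequality says that a real trigonometric polynomial of degree $N$, bounded by 1 in absolute value outside a set of length $s\le\pi/2$, is bounded everywhere by $e^{CNs}$ (Borwein and Erdélyi (1995), Section 5.1). Applied to $|b|^2/\delta$, it shows that $|b|^2>\delta$ on a set of length at least $ck/n$. Thus $\mathcal E(b)\ge ck^2$.

Fix $b\in\mathcal B$ and put $\delta'=k^3\delta$. Write $Y_2b/\delta'=F\zeta$, with $F$ a complex matrix and $\zeta$ real standard normal. Concavity of $\log\det$ gives

$$Ee^{-|F\zeta|^2/2}=\det(I+\operatorname{Re}F^*F)^{-1/2}\le\det(I+FF^*)^{-1/2}.$$

The matrix $I+FF^*$ is Toeplitz of order $n-2m\ge2.2N$, with symbol $1+|b|^2/(\delta'|\phi|)^2$. The logarithm of a positive Toeplitz determinant is at least its order times the mean logarithm of its symbol (Grenander and Szegő (1984)). Replacing $\delta'|\phi|$ by $\delta$ on $J$ costs $O(k\log k)$, and the complement of $J$ contributes $O(1)$ to $\mathcal E(b)$. Markov's inequality now yields

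$$P(|Y_2b|\le k^3\delta)\le\exp\{-1.1\,\mathcal E(b)+Ck\log k\}. \tag{18}$$

Next we cover the members of $\mathcal B$ with $s\le\mathcal E(b)<s+1$. The sum of $\log(1+|b|^2/\delta^2)$ over $N$ equally spaced nodes averages to $\mathcal E(b)$ under rotation of the grid. Some rotation in $[0,2\pi/N)$ therefore makes the sum at most $s+1$. Round this rotation to a multiple of $\delta/n$. By Bernstein's inequality, each nodal value changes by $O(\delta)$.

At the $O(k)$ nodes in $J$, round $b/\delta$ to Gaussian integers $e_i$. Label $b$ by the rounded rotation and these integers. They satisfy

$$|e_i|\le C/\delta,\qquad\sum_i\log(1+|e_i|^2)\le s+Ck.$$

The number of labels is thus at most

$$\frac C\delta\,e^{s+Ck}\Big\{\sum_{x\in\mathbb Z[i],\ |x|\le C/\delta}(1+|x|^2)^{-1}\Big\}^{Ck}\le e^{s+Ck\log k}.$$

Choose one representative for each label that occurs. If $h$ is the difference of two polynomials with the same label, then

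$$\|h\|_\infty^2\le N\|h\|_2^2=\sum_{\rm nodes}|h|^2\le Ck\delta^2.$$

Also $|h|\le2C_0\delta\chi_l$ outside $J$, and $\chi_l\ge c/k$ on $J$. So $|h|\le Ck^{3/2}\delta\chi_l$ everywhere.

If $\mu_l<\delta$ and $\|\chi_l\tilde y\|_2\le k$, some representative $b$ therefore has $|Y_2b|\le\delta+Ck^{5/2}\delta\le k^3\delta$. By (18),

$$P(\mu_l<\delta)\le Ce^{-ck^2}+\sum_{s\ge ck^2-1}e^{-0.1s+Ck\log k},$$

which proves (17).

**2. Averaging over frequencies.** By (17), $\bar\mu_l=\max(\mu_l,n^{-1})$ has bounded negative moments of every order. Moreover, w.h.p. $\bar\mu_l=\mu_l$ for all $l$.

A change $h$ in $\tilde y$ changes $\mu_l$ by at most $C_0\|\chi_lh\|_2$, and $\sum_l\chi_l^2\le C$. Hence $(\bar\mu_l)_l$ is a $C$-Lipschitz function of $(y_t)_{|t|\le n}$ in Euclidean norm. The Poincaré inequality gives

$$\operatorname{var}\Big(n^{-1}\sum_l\bar\mu_l^{-4}\Big)\le Cn^{-2}\sum_lE\bar\mu_l^{-10}\le C/n.$$

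Thus $n^{-1}\sum_l\mu_l^{-4}\le C$ w.h.p.

**3. The weight.** Let $[l]$ be one plus the distance of $l$ from $n\mathbb Z$. On $I_l$, let $W$ equal

$$W_l=\sum_i[l-i]^{-2}\mu_i^{-2}.$$

By step 2, $\|W\|_2\le C$ w.h.p.

Given $a\ne0$ of degree at most $M$, put $a_l^*=\max_{I_l}|a|$ and $e=\sum_{t=1}^n\{a(L)y_t\}z^t$. Then $\|e\|_2^2=n\langle Ga,a\rangle$. For each $l$, choose $i$ to maximize $a_i^*[l-i]^{-2}$. This gives

$$a_l^*\le[l-i]^{-2}a_i^*,\qquad a_h^*\le[h-i]^2a_i^*\quad\text{for all }h.$$

Let $\theta^*\in I_i$ attain $a_i^*$. Since $\varphi_3$ has cubic decay, $\varphi_3(\cdot-\theta^*)a/a_i^*$ belongs to $\mathcal K_i$ for a large absolute $C_0$. It follows that

$$a_i^*\mu_i\le\|\varphi_3(\cdot-\theta^*)e\|_2\le C\|\chi_ie\|_2.$$

Hence $(a_l^*)^2/W_l\le C\sum_i[l-i]^{-2}\|\chi_ie\|_2^2$. Averaging over $l$ gives $\int|a|^2/W\le C\langle Ga,a\rangle$. Multiplying $W$ by a constant proves (16). ∎

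**Lemma 3.** *Assume* (A1), (A2) *and $2\le M\le n$. Fix $q\ge2$ and put $r_0=\lceil q/2\rceil$. There are numbers $c_{q,r}$, $r_0\le r\le q$, depending on $(\phi,M,j)$ but not on $n$, such that $|c_{q,r}|\le C$ and:*

(a) $E\max_j|v_{q,j}-Ev_{q,j}|\le CM^{1/2}n^{-1}\log^qn$.

(b) $Ev_{q,j}=c_{q,r_0}\rho^{r_0}+O(\rho^{r_0+1})$.

(c) *If $M$ divides $n$, then* $Ev_{q,j}=\sum_{r=r_0}^qc_{q,r}\rho^r+O(e^{-c/\rho})$.

**Proof.** (a) A derivative of $v_{q,j}$ in a unit direction is a sum of $q$ terms $\pm\langle\dot Ga,b\rangle$. Here $a=(A\Delta)^i\phi$ and $b=(A\Delta)^{q-1-i}Az^j$. By the first expression in (15),

$$|\langle\dot Ga,b\rangle|\le Cn^{-1/2}\|g\|_8\|a\|_8\|b\|_8.$$

Lemma 1, (11) and the Poincaré inequality give $\operatorname{var}v_{q,j}\le C\rho^{q-1}/n\le CM/n^2$.

By hypercontractivity, the $L^s$ norm of a Gaussian polynomial of degree $2q$ is at most $s^q$ times its $L^2$ norm for $s\ge2$ (Janson (1997), Chapter 5). Taking $s=2+\log n$ proves (a).

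(b) and (c). By Bernstein's inequality, $|\phi|\ge1/(2K)$ on a disc of radius $R=1+c/M$. Write $1/\phi=\sum f_iz^i$. The convolution matrix with entries $R^{t-s}f_{t-s}$ has norm at most $2K$. Rescaling rows and columns gives

$$\|(f_{t-s})_{t\ge s_0+h,\ s\le s_0}\|_{\rm op}\le Ce^{-ch/M},\qquad h\ge0. \tag{19}$$

Divide $\{1,\ldots,n\}$ into consecutive blocks of length $M$, the last possibly shorter. For a block $I$, let $G_I=(\sum_{t\in I}y_{t-i}y_{t-j})_{i,j}$ and $\Delta_I=G_I-EG_I$. As in (15),

$$G_Ia=S_{[0,M]}\{\bar g_IS_I(g_Ia)\},$$

where $g_I=\sum y_tz^t$ runs over the at most $2M$ times involved. The norm of $\Delta_I$ from $L^{2p}$ to $L^p$ is therefore $O(M)$ in every moment.

Now replace all innovations up to a time $s_0$ by independent copies. If $I$ starts at least $h$ blocks after $s_0$, then (19) shows that $g_I(\theta)$ changes by a Gaussian variable of variance $O(Me^{-ch})$. So $\Delta_I$ changes by $O(Me^{-ch})$, in the same norm and in every moment.

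By multilinearity,

$$n^qEv_{q,j}=(-1)^q\sum_{I_1,\ldots,I_q}E\langle A\Delta_{I_1}\cdots A\Delta_{I_q}\phi,z^j\rangle.$$

Apply the moment–cumulant formula to the matrix entries. Each summand becomes $\sum_{\mathcal P}F_{\mathcal P}(I_1,\ldots,I_q)$, over the partitions $\mathcal P$ of $\{1,\ldots,q\}$ without singletons. For a cell $\mathcal C$ of $\mathcal P$, let $h_{\mathcal C}$ be the difference between its largest and smallest block numbers. We claim that

$$|F_{\mathcal P}|\le CM^q\exp(-c\max_{\mathcal C}h_{\mathcal C}). \tag{20}$$

To see this, express the cumulants in terms of moments. Then $F_{\mathcal P}$ is a fixed linear combination, over the refinements of $\mathcal P$, of expectations of the displayed type. In each of them, every cell of the refinement uses its own independent copy of the process. Each expectation is $O(M^q)$ by (11) and Hölder's inequality.

A cell with $h_{\mathcal C}>0$ splits into an early and a late group, whose block numbers differ by at least $h_{\mathcal C}/q$. In the factors of the late group, replace the innovations up to the end of the early group by independent copies. The two groups become independent, so the joint cumulant of that cell vanishes. Each of the expectations changes by $O(M^qe^{-ch_{\mathcal C}})$. This proves (20).

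Put $\nu=n/M$, and suppose first that $\nu$ is an integer. By stationarity, $F_{\mathcal P}$ is unchanged when the blocks of any one cell are translated together. Grouping tuples into classes under these translations gives

$$\sum_{I_1,\ldots,I_q}F_{\mathcal P}=\sum_{\rm classes}F_{\mathcal P}\prod_{\mathcal C\in\mathcal P}(\nu-h_{\mathcal C})_+.$$

The classes are taken over all full blocks on the time axis, so they do not depend on $n$. By (20), removing the positive parts changes the sum by $O(M^qe^{-c\nu})$. What remains is a polynomial in $\nu$ of degree at most $|\mathcal P|\le q/2$, with coefficients $O(M^q)$. Dividing by $n^q=M^q\nu^q$ proves (c).

For general $n$, (20) shows that the tuples containing the short block contribute $O(M^q\nu^{|\mathcal P|-1})$. Replacing $\lfloor\nu\rfloor$ by $\nu$ and dropping the lower powers cause errors of the same order. This proves (b). ∎
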